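# SPARSE DICTIONARY LEARNING FROM NOISELESS 1-BIT DATA: NEAR-MINIMAX RATES FOR GAUSSIAN DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how accurately an $m\times p$ Gaussian dictionary can be learned from the signs of $n$ of its $k$-sparse combinations. The sparsity $k\ge3$ is fixed, the unknown coefficient distribution has density within a factor two of uniform, and $m$, $p$ and $n/p$ are at least polylogarithmic. Modulo permutation and rescaling, the optimal error at a typical entry is

$$\frac pn+\frac1m\Big(\frac{mp}{n}\Big)^{1/k}+\frac1{(mp)^{k-1}}.$$

The error first decays faster than the parametric rate, then more slowly, and finally stops decaying. The upper bound is attained by a combinatorial sign-consistent estimator, and the lower bound holds for every estimator.

***Index Terms***— Sparse dictionary learning, 1-bit quantization, minimax rates, oriented matroids

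## 1. INTRODUCTION

Suppose that a matrix factors as $DA$, where $D$ is an $m\times p$ dictionary and each of the $n$ columns of $A$ has $k$ nonzero entries. We see only the sign of each entry of the product. How well can the dictionary be learned?

Haupt, Sidiropoulos and Giannakis [1] showed that the *product* can be estimated at a parametric rate, provided that noise with a known, positive density is added before quantization. Their result does not recover the dictionary, and it does not apply without noise. Their bound also contains a term of order $k\log(mn)/m$, because each coefficient vector is seen through only $m$ bits. The dictionary is shared by all columns, so one may hope that its error escapes this limitation.

We show that, for Gaussian dictionaries and noiseless signs, it escapes only in part. Up to logarithmic factors, there are three regimes.

* For $n\le mp$, the optimal error is $p/n$.
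* Beyond $n=mp$, the error falls below $1/m$, the resolution of a single coefficient vector, but only at the rate $n^{-1/k}$.
* At $(mp)^{1-k}$, the error stops falling, even with infinitely much data.

Later work extended [1] to missing entries [2] and gave lower bounds for estimating the product [3]. Noise is also essential in the 1-bit matrix completion theory of [4]. Noiseless signs are the basic model of 1-bit compressed sensing [5], whose rates are known when the sensing matrix is given [6]. Algorithms for learning a dictionary from such data appear in [7, 8], without recovery rates. Stable identification from unquantized data is established in [9].

The closest result on binary data is that of Cui and Xu [10]. They study factor models with a known analytic link and an unknown latent distribution. They show that the loadings are generically not identified, but that, under regularity conditions, the ambiguity is at most $\exp(-c\log^2m)$. Our model is sparse, possibly overcomplete, and noiseless, and we obtain nearly matching bounds as a function of sample size. Both works concern incidental parameters in the sense of [11]. In discrete geometry, qualitative projective rigidity of planar order types appears in [12], and the number of coordinate bits needed to determine a random order type is studied in [13]. Our upper bound needs a quantitative converse, in which orientations determine coordinates.

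Our analysis rests on the following picture. Perturbing $D$ by $\delta\le1/m$ reverses a fraction about $\delta$ of its $k\times k$ minors. On each support this destroys about $m^k\delta$ sign patterns, each of probability about $\delta^{k-1}$. Learning $mp$ parameters should therefore require $n(mδ)^k\gtrsim mp$ and $(mp)^k\delta\gtrsim mp$. The difficulty is that a competing dictionary may depend on $D$, and the roughly $(mp)^k$ minors are functions of only $mp$ random numbers. Lemma 4.2 overcomes this by showing that nearly singular minors are quasirandom, even when each entry lies in only polylogarithmically many of them.

Section 2 specifies the model, Section 3 states the result, Section 4 proves it, and Section 5 lists what remains open.

## 2. PROBLEM FORMULATION

Fix $k\ge3$, let $p\ge k$, and put $\Lambda=\log(mp)$. The dictionary $D\in\mathbb R^{m\times p}$ has independent $N(0,1)$ entries and rows $d_i$.

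Let $\lambda$ be the law of a unit vector in $\mathbb R^p$ with a uniformly random support of size $k$ and a uniformly random direction on that support. Define

$$\mathcal M=\{\mu:\ 1/2\le d\mu/d\lambda\le2\}.$$

Given $D$, the columns $a_1,\dots,a_n$ of $A$ are independent draws from an unknown law $\mu_D\in\mathcal M$, which may depend on $D$. We observe

$$Z_{ij}=\operatorname{sign}\langle d_i,a_j\rangle .$$

The set of possible sign patterns is unchanged by positive row scalings, nonzero column scalings and column permutations. Accordingly, $\mathrm{err}_\tau(\widehat D,D)$ is the infimum of those $t$ for which some $\alpha_i>0$, $\beta_l\neq0$ and permutation $\pi$ satisfy

$$|\alpha_i\beta_l\widehat D_{i,\pi(l)}-D_{il}|\le t$$

for all but a fraction $\tau$ of the entries.

We call $(\widehat D,\widehat A)$ *feasible* if the columns $\hat a_j$ are $k$-sparse unit vectors, $Z_{ij}\langle\hat d_i,\hat a_j\rangle>0$ for all $i,j$, and

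$$\Big|\tfrac1m\#\{i:\operatorname{sign}\langle\hat d_i,a\rangle\ne\operatorname{sign}\langle\hat d_i,b\rangle\}-\tfrac1\pi\angle(a,b)\Big|\le m^{-1/3}\tag{1}$$

for all $k$-sparse unit vectors $a,b$. Condition (1) is the binary stable embedding property of [6].

## 3. MAIN RESULT

Set

$$\rho=\frac pn+\frac1m\Big(\frac{mp}{n}\Big)^{1/k}+(mp)^{1-k}.$$

**Theorem 3.1.** *For each $k\ge3$ there is a constant $C_0$ such that the following hold whenever $\min(m,p,n/p)\ge\Lambda^{C_0}$. Probabilities are over $D$ and the samples.*

*(a) For every choice of $\mu_D\in\mathcal M$, with probability at least $1-1/\Lambda$, a feasible pair exists and every feasible pair satisfies*
$$\mathrm{err}_{1/\Lambda}(\widehat D,D)\le\Lambda^{C_0}\rho .$$

*(b) There is a choice of $\mu_D\in\mathcal M$ for which every estimator $\widehat D(Z)$ satisfies*
$$\mathrm{err}_{1/2}(\widehat D,D)\ge\Lambda^{-C_0}\rho$$
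*with probability at least $1-1/\Lambda$.*

The upper bound controls all but a vanishing fraction of the entries, while the lower bound applies even to the median error. The hypotheses allow $p$ to be any fixed positive power of $m$. Solving for $n$ gives the following consequence.

**Corollary 3.1.** *In the setting of Theorem 3.1, there is a constant $C$ such that the number of samples needed for $\mathrm{err}_{1/2}\le\delta$ with probability $1/2$ is, up to a factor $\Lambda^{C}$,*

$$\begin{cases}p/\delta,& 1/m\le\delta\le\Lambda^{-C},\\ mp/(m\delta)^k,&\Lambda^{C}(mp)^{1-k}\le\delta\le1/m.\end{cases}$$

*No number of samples suffices when $\delta<\Lambda^{-C}(mp)^{1-k}$.*

The case $k=2$ has an additional symmetry. Replacing $D_{il}$ by $\operatorname{sign}(D_{il})|D_{il}|^s$, for any $s>0$, preserves the signs of all minors of order at most two, and hence the set of possible patterns.

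## 4. USEFUL LEMMATA AND PROOF OF THEOREM 3.1

Constants $c,C>0$ depend only on $k$ and may change from line to line. Taking $C_0$ large makes $\Lambda$ large. We use three standard facts.

* **(W)** A family of $s\ge N$ polynomials of degree at most $d$ in $N$ variables has at most $(Cds/N)^N$ sign patterns [14].
* **(VC)** Suppose a class of sets cuts out at most $\Pi$ subsets of any $2n$ points. Except with probability $C\Pi e^{-cn\epsilon}$, each member of probability at least $\epsilon$ contains one of $n$ independent samples. Except with probability $C\Pi e^{-cn\epsilon^2}$, all empirical frequencies are accurate to within $\epsilon$ [15].
* **(OM)** For a matrix $B$ of full column rank, the signs of its maximal minors determine the set of vectors $\operatorname{sign}(Ba)$ [16].

Call $D$ *typical* if it has the following properties.

1. All entries have modulus at most $\Lambda$, and $D$ satisfies (1).
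2. At least half the entries of each row have modulus at least $1/2$.
3. On each set of at most $2k$ columns, the empirical fourth moments of the rows are within $m^{-c}$ of the Gaussian ones. Moreover, a uniformly chosen row can be coupled to a standard Gaussian vector so that their distance exceeds $m^{-c}$ with probability at most $m^{-c}$.

By (W), (VC) and Hoeffding's inequality, applied to the cells of a grid for the coupling, $D$ is typical with probability at least $1-1/(mp)$. Property (1) fails with probability at most $\exp(-m^{1/4})$.

We write $\operatorname{Avg}_M$ for the average over $k\times k$ submatrices $M$ of $D$, with ordered distinct rows $i_1,\dots,i_k$ and columns $l_1,\dots,l_k$. The derivative of the determinant at $M$ in direction $Y$ is $M[Y]=\langle\operatorname{cof}M,Y\rangle$. Fix a smooth probability density $w$ supported in $[1,2]$, and put $w_t(u)=|t|^{-1}w(u/t)$ for $t\ne0$.

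Let $\gamma\in(0,1)$ be a parameter. **The letter $P$ denotes any factor bounded by $(\Lambda/\gamma)^C$.** Call $M$ *regular* if all its proper square minors have modulus at least $\gamma$. Let $\chi(M)$ be the indicator that rows $2,\dots,k$ have all entries at most $\Lambda$ and all square minors at least $\gamma$ in modulus.

For Gaussian $M$, let $N$ be the vector of first-row cofactors. Its direction is uniform and independent of its length, which is a product of independent chi variables with $2,\dots,k$ degrees of freedom. In particular, $\mathbb E|N|^{-3/2}<\infty$. Gaussian minors have bounded densities, and each proper minor omits a row. Integrating that row first and using Hölder's inequality gives

$$\mathbb E\,w_t(\det M)\le C,\qquad \mathbb E\,\mathbf 1_{\{M\text{ irregular}\}}w_t(\det M)\le C\gamma^{1/3}.\tag{2}$$

### 4.1. Lemmata

We start with a uniform sampling bound.

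**Lemma 4.1.** *Let $\xi_1,\dots,\xi_q$ be independent, and let $\mathcal F$ be finite. Let $0\le G_{f,s}\le H_s$ for $f\in\mathcal F$. Suppose that the functions with index $s$ depend on at most two of the variables, and that each variable occurs for at most a fraction $2/q$ of the indices. Then, for every $B>0$,*

$$\mathbb E\max_f\operatorname{Avg}_sG_{f,s}\le\max_f\operatorname{Avg}_s\mathbb EG_{f,s}+CB\sqrt{\frac{\log|\mathcal F|}{q}}+\frac{\operatorname{Avg}_s\mathbb EH_s^2}{B}.$$

*Proof.* We have $G_{f,s}\le\min(G_{f,s},B)+H_s^2/B$. The average of the truncated terms has bounded differences $2B/q$. Apply McDiarmid's inequality and a union bound. □

The next lemma says that no labeling of the entries, even one chosen after seeing $D$, can distinguish extremely small minors from moderately small ones.

**Lemma 4.2.** *Suppose $0<|t|\le h\le1/\Lambda$ and $\min\{m,p,|t|(mp)^{k-1}\}\ge h^{-8k-1}$. Then*

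$$\mathbb E\max_F\big|\operatorname{Avg}_MF(M)\chi(M)(w_t-w_h)(\det M)\big|\le Ph^{1/12},$$

*where $F(M)=\prod_{u,v}f_{uv}(i_u,l_v)$ ranges over all products of functions $f_{uv}:[m]\times[p]\to\{0,1\}$.*

*Proof.* By averaging over choices of disjoint groups, it suffices to treat $i_u\in I_u$ and $l_v\in J_v$ for fixed disjoint groups of sizes

$$|I_1|=\lfloor m/2\rfloor,\quad|I_u|=\lceil h^2m\rceil\ \ (u\ge2),$$
$$|J_1|=\lfloor p/2\rfloor,\quad|J_2|=\lceil hp\rceil,\quad|J_v|=\lceil h^2p\rceil\ \ (v\ge3).$$

Block $I_1\times J_1$ has order $mp$ entries, block $I_1\times J_2$ has order $hmp$, and the other blocks have $O(h^2mp)$.

*Notation.* Fix $e=(i,l)\in I_1\times J_1$, and let $s$ denote the remaining indices of $M$. Then $\det M=c_s(D_e-\theta_s)$, where $c_s$ is a cofactor and $\theta_s$ is linear in the other $k-1$ entries of row $i$. Write $\alpha_s$ for the coefficient of $D_{i,l_2}$ in $\theta_s$. When $\chi_s=1$, both $c_s$ and all coefficients of $\theta_s$ have modulus in $[1/P,P]$.

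For any row $r$ of $s$, the coefficient $\alpha_s$ is affine in $D_{rl}$. Its slope is a ratio of minors not involving $D_{rl}$, and has modulus at least $1/P$ when $\chi_s=1$.

Put $\psi=w_t-w_h$ and

$$\kappa_{ss'}(x)=\chi_s\chi_{s'}\int\psi(c_sb)\,\psi(c_{s'}(b+x))\,db .$$

Define $\kappa^+_{ss'}$ in the same way with $|\psi|$. Then $\kappa_{ss'}$ has integral zero and support in $[-Ph,Ph]$. Also $\|\kappa^+\|_1\le P$ and $\|\kappa^+\|_\infty\le P/|t|$.

For $s\ne s'$ we claim

$$\mathbb E\,\kappa^+_{ss'}(\theta_s-\theta_{s'})\le P.\tag{3}$$

If $s$ has a column absent from $s'$, integrate the corresponding entry of row $i$. Otherwise, integrating row $i$ gives $P\min(|\alpha_s-\alpha_{s'}|^{-1},|t|^{-1})$. Now integrate $D_{rl}$ for a row $r$ of $s$ absent from $s'$, and use $\log(1/|t|)\le k\Lambda$. This proves (3).

There are at least $h^{4k}(mp)^{k-1}$ indices $s$. Hence the terms $s=s'$ contribute at most $Ph$ to the average over pairs.

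*First sampling step.* Let $f$ denote the labels outside $I_1\times J_1$, let $F_s$ be their product, and set

$$G_{f,e}(b)=\operatorname{Avg}_sF_s\chi_s\psi(c_s(b-\theta_s)).$$

The maximum in the lemma is at most $\max_f\operatorname{Avg}_e|G_{f,e}(D_e)|$, and

$$\|G_{f,e}\|^2_{L^2(\mathbb R)}=\operatorname{Avg}_{s,s'}F_sF_{s'}\kappa_{ss'}(\theta_s-\theta_{s'}).\tag{4}$$

Condition on the entries outside $I_1\times J_1$ and apply Lemma 4.1 with $B=h^{-1/4}$. The majorant replaces $F_s\psi$ by $|\psi|$, and has second moment at most $P$ by (3). Since $\log|\mathcal F|/q\le Ch$, it remains to prove

$$\mathbb E\max_f\operatorname{Avg}_e\|G_{f,e}\|_2^2\le Ph^{1/6}.\tag{5}$$

*Second sampling step.* Let $j,j'\in J_2$ be the second columns of $s,s'$. Terms of (4) with $j=j'$ contribute at most $Ph$ in expectation, by (3).

For $j\ne j'$, factor out the labels of $(i,j)$ and $(i,j')$. Let $O_{f,e,j,j'}(D_{ij},D_{ij'})$ be the average of the remaining terms. Now $f$ ranges over only $\exp(Ch^2mp)$ labelings. Condition on the entries outside $I_1\times J_2$ and apply Lemma 4.1 to $|O|$, again with $B=h^{-1/4}$.

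To bound the resulting second moments, take indices $s_1,s_3$ with second column $j$ and $s_2,s_4$ with second column $j'$. Define

$$Y=\big|\mathbb E_{D_{ij},D_{ij'}}\,\kappa_{s_1s_2}(\theta_{s_1}-\theta_{s_2})\,\kappa_{s_3s_4}(\theta_{s_3}-\theta_{s_4})\big|,$$

and define $Y^+$ with $\kappa^+$. The conditional second moments of $O$ and its majorant are at most $\operatorname{Avg}Y$ and $\operatorname{Avg}Y^+$, uniformly in $f$. Thus (5) follows from

$$\mathbb E\operatorname{Avg}Y\le Ph^{1/3},\qquad\mathbb E\operatorname{Avg}Y^+\le P.\tag{6}$$

The two kernel arguments are affine in $(D_{ij},D_{ij'})$, with Jacobian $\pm\phi$, where $\phi=\alpha_{s_1}\alpha_{s_4}-\alpha_{s_2}\alpha_{s_3}$. Their joint density is at most $1/|\phi|$ and has Lipschitz constant at most $P/\phi^2$. The properties of $\kappa$ give

$$Y\le Y^+\le P\min(|\phi|^{-1},|t|^{-1}),\qquad Y\le Ph/\phi^2 .$$

Call a row or column *private* if it occurs in exactly one of $s_1,\dots,s_4$.

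* If there is a private row $r$, integrating $D_{rl}$ shows that $\phi$ has density at most $P$ on the event $\prod\chi_{s_u}=1$. Hence $\mathbb EY^+\le P$.
* If there is a private column, integrate its entry in row $i$ first. This gives $\mathbb EY^+\le P$ even conditionally on all other rows, which determine $\phi$.
* If there are both, splitting at $|\phi|=h^{1/3}$ gives $\mathbb EY\le Ph^{1/3}$.

At most a fraction $Ch$ of the quadruples lack one of the two. The fraction lacking both is at most

$$Ch^{-8k}m^{-2(k-1)}p^{-2(k-2)}\le Ch^{-8k}(mp)^{1-k}\le Ch|t|,$$

where we used $k\ge3$. For these quadruples use $Y^+\le P/|t|$. This proves (6). □

The next lemma is an infinitesimal form of the fundamental theorem of projective geometry. The set $\{G=0\}$ causes no additive error in its conclusion, which is what allows us to iterate it.

**Lemma 4.3.** *Let $(X,Y,G)$ be random, with $X\sim N(0,I_k)$, $Y\in\mathbb R^k$, $G\in\{0,1\}$ and $\Pr(G=0)\le c$. Suppose $|X|,|Y|\le C\Lambda$ when $G=1$. Form matrices $\mathbf X,\mathbf Y$ whose rows come from $k$ independent copies. For small $h>0$, there is a matrix $L$ with $\|L\|\le C\Lambda$ such that*

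$$\mathbb E\,G|X\wedge(Y-LX)|^2\le\Lambda^C\Big(\mathbb E\big[G_1\cdots G_k\,\mathbf X[\mathbf Y]^2\,w_h(\det\mathbf X)\big]+h^{1/6}\Big).$$

*Proof.* Let $R_t$ average a function on $S^{k-1}$ over $\{v:\langle x,v\rangle=t\}$. Its eigenvalues on spherical harmonics are normalized Gegenbauer polynomials [17]. For $|t|\le1/2$, the one of degree $j$ is $O(j^{-1/2})$ and has derivative $O(j)$. Hence $\|R_t-R_0\|\le C|t|^{1/3}$.

The eigenvalues of $R_0$ vanish in odd degrees. In degree $2j$ they have modulus

$$\frac{1\cdot3\cdots(2j-1)}{(k-1)(k+1)\cdots(k+2j-3)}.$$

This equals $1/(k-1)$ in degree two, and is at most $3/(4(k-1))$ in higher degrees.

*Passing to singular matrices.* Let $\mathbb E_0$ integrate against Gaussian measure times the Dirac mass at $\det\mathbf X=0$. This measure is symmetric in the rows. Up to a constant, it weights $X_2,\dots,X_k$ by $|N|^{-1}$ and draws $X_1$ as a Gaussian in $N^\perp$. Each $(Y_u,G_u)$ keeps its conditional law given $X_u$.

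Let $f$ be a bounded function of the first triple and $g$ a bounded function of the others. Then

$$|\mathbb E\,fg\,w_h(\det\mathbf X)-\mathbb E_0fg|\le Ch^{1/6}\|f\|_\infty\|g\|_\infty .$$

To see this, condition on $|X_1|$ and $|N|$, and put $r=|X_1||N|$. When $r\ge\sqrt h$, the bound on $R_t-R_0$ gives an error at most $Ch^{1/6}/r$. Smaller $r$ contribute $O(h^{1/4})$, because $\mathbb Er^{-3/2}<\infty$.

The integrand in the lemma is a sum of $O(1)$ such products. It therefore suffices to prove the bound with $\mathbb E_0$.

*The spectral gap.* Let $\Pi_X$ project onto $X^\perp$. Choose a traceless $L$ minimizing $\mathbb E|U|^2/|X|$, where $U=G\,\Pi_X(Y-LX)$. Since $\Pr(G=0)$ is small, $\|L\|\le C\Lambda$. The normal equations give $\mathbb E\,UX^\top/|X|=0$. We claim

$$\mathbb E_0\,\mathbf X[\mathbf U]^2\ge c\,\mathbb E|U|^2/|X|.\tag{7}$$

Write $x=X_1/|X_1|$, $v=N/|N|$ and $y=U_1/|X_1|$. On singular matrices,

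$$\mathbf X[\mathbf U]=|X_1||N|\,(\langle y,v\rangle+\langle x,z\rangle),$$

where $z\perp v$ depends only on the last $k-1$ triples. Weight $\mathbb E_0$ by $|X_1|^2|N|^2$ and normalize. Then $(x,v)$ is a uniform orthogonal pair. Given this pair, $y$ and $z$ are independent, with laws depending only on $x$ and $v$ respectively.

Put $T(x)=\mathbb E[y|x]x^\top$ and $V(v)=v\,\mathbb E[z|v]^\top$. Then

$$Q:=\mathbb E(\langle y,v\rangle+\langle x,z\rangle)^2=\frac{\mathbb E|y|^2+\mathbb E|z|^2}{k-1}+2\langle T,R_0V\rangle .$$

The normal equations say that $T$ has mean zero. If $T_2$ is its degree-two component, the eigenvalue bounds give

$$(k-1)Q\ge\mathbb E|y|^2-\|T\|^2+\tfrac7{16}\|T-T_2\|^2 .$$

A homogeneous quadratic matrix $H(x)$ with $H(x)(I-xx^\top)=0$ on the sphere has every row parallel to $x$. It therefore equals $Bxx^\top$ for a constant matrix $B$, and vanishes if its mean is zero. By finite dimensionality,

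$$\|T_2\|\le C\|T_2(I-xx^\top)\|\le C\|T-T_2\|,$$

since $T(I-xx^\top)=0$. Thus $Q\ge c\,\mathbb E|y|^2$, which is (7).

*Removing the exceptional set.* Since $U_u=0$ when $G_u=0$, symmetry gives

$$\mathbb E_0(1-G_1\cdots G_k)\mathbf X[\mathbf U]^2\le C\,\mathbb E_0|U_2|^2(1-G_3)\prod_{u\ne2}|X_u|^2\le C\,\mathbb E\frac{|U_2|^2(1-G_3)|X_3|^2}{|X_2\wedge X_3|}.$$

By Hölder's inequality in $X_3$, this is at most $C\Pr(G=0)^{1/4}\,\mathbb E|U|^2/|X|$, and can be absorbed in (7).

Finally, $\mathbf X[\mathbf U]=\mathbf X[\mathbf Y]$ when $\det\mathbf X=0$ and all $G_u=1$, because row scalings and linear maps preserve singularity. Also $G|X\wedge(Y-LX)|^2\le C\Lambda^3|U|^2/|X|$. □

The fourth lemma supplies a starting point for the iteration.

**Lemma 4.4.** *Fix $A_0>0$ and put $\delta_0=\Lambda^{-A_0}$. Suppose $D$ is typical and $\min(m,p,n/p)$ exceeds a sufficiently large power of $\Lambda$. With probability at least $1-1/(mp)$, every feasible pair has the following properties after a signed permutation of its atoms.*

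*(i) There is a set $\mathcal J_0$ of at least $(1-\delta_0)p$ columns such that $|\hat a_j-a_j|\le\delta_0$ whenever $\operatorname{supp}a_j\subset\mathcal J_0$.*

*(ii) After positive row scalings, $|\widehat D_{il}-D_{il}|\le\delta_0$ for all but a fraction $\delta_0$ of the entries.*

*Proof.* Put $\theta=\delta_0^2\Lambda^{-8}$. Call a sample *balanced* if its nonzero entries have modulus at least $1/(2\sqrt k)$. By Chernoff bounds we may assume that:

* each coordinate vector $e_l$ is within $\theta^3$ of a sample;
* each atom occurs in at least $cn/p$ balanced samples;
* each pair of atoms occurs in at most $C(n/p^2+\Lambda)$ samples.

By (1), the map $a_j\mapsto\hat a_j$ preserves inner products to within $\theta^3$. Let $b_l$ be the image of a sample near $e_l$. Expanding squared norms gives

$$|\langle b_l,b_{l'}\rangle|\le3\theta^3\quad(l\ne l'),\qquad\Big|\hat a_j-\sum_la_{jl}b_l\Big|\le\theta .$$

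If $q$ of the $b_l$ have modulus at least $\theta$ in a given coordinate, a signed sum of them shows $q^2\theta^2\le q+3q^2\theta^3$. Thus $q\le2/\theta^2$.

Say that two atoms *conflict* if they share such a coordinate. There are at most $2kp/\theta^2$ conflicting pairs. Consequently all but $C\theta^{-2}(1+p^2\Lambda/n)\le\theta p$ atoms occur in a balanced sample without conflicts. Let $\mathcal J_0$ be the set of these atoms.

In such a sample, each coordinate where one of its $b_l$ has modulus at least $\sqrt\theta$ is nonzero in $\hat a_j$. Each of the $k$ vectors has such a coordinate, and no two share one. Since $\hat a_j$ is $k$-sparse, each has exactly one.

Hence, for $l\in\mathcal J_0$, the vector $b_l$ is within $C\sqrt\theta$ of a signed coordinate vector. These coordinates are distinct by near-orthogonality. This proves (i), with the smaller error $\theta_1=C\sqrt\theta$.

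Fix a row $i$. Consider the vectors $a$ with support $S\subset\mathcal J_0$ such that

$$\min_{l\in S}|a_l|>\theta_1,\qquad\operatorname{sign}\langle d_i,a\rangle\cdot\langle\hat d_i,a\rangle\le-\theta_1|\hat d_{i,S}|.$$

No sample lies in this set. Apply (W) and (VC) to the first $\lceil p\theta^{-4}\rceil$ samples, with $\hat d_i$ and $\mathcal J_0$ as parameters. The set then has $\lambda$-measure at most $\theta^3$, simultaneously for all $i$.

If $\hat d_{i,S}$ vanishes, or makes an angle larger than $C\theta_1$ with $d_{i,S}$, the set has conditional measure at least $\theta_1$ on $S$. So the angle is at most $C\theta_1$ for all but a fraction $C\theta$ of the supports.

Choose a column $l_0$ with $|D_{il_0}|\ge1/2$ for which the same is true among supports containing $l_0$. Scale the row so that $\widehat D_{il_0}=D_{il_0}$. All but a fraction $C\theta$ of its entries then have error at most $C\Lambda^2\theta_1\le\delta_0$. □

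The last lemma serves the lower bound. For a support $S$ and $z\in\{\pm1\}^m$, the *cell* $(S,z)$ of $D$ is the cone $\{a\in\mathbb R^S:z_i\langle d_i,a\rangle>0\text{ for all }i\}$. Its $\lambda$-measure is $\operatorname{vol}_D(S,z)$.

**Lemma 4.5.** *There is a constant $B$ with the following property. Let $D,\widetilde D$ differ entrywise by at most $\delta$. Suppose the cell $(S,z)$ of $D$ contains $u$ with $|u|\le1$ and $z_i\langle d_i,u\rangle\ge B\delta$ for every row on which the matrices differ within $S$. Then $\operatorname{vol}_{\widetilde D}(S,z)\ge0.9\operatorname{vol}_D(S,z)$.*

*Proof.* Put $s=2\sqrt k/B$. Translation by $su$ maps the part of the first cone in the unit ball into the part of the second cone in the ball of radius $1+s$. Choose $B$ so that $(1+s)^{-k}\ge0.9$. □

### 4.2. Proof of the Upper Bound

For typical $D$, the true pair is almost surely feasible. Put $\sigma=\Lambda^{-5}$. Choose $\gamma$, then $h$, then $\delta_0$, each a sufficiently large negative power of $\Lambda$ relative to its predecessors. Choose $C_0$ last.

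We use the $O(\Lambda)$ scales $\delta=2^{-j}\delta_0\ge\Lambda^{C_0}\rho$. By Markov's inequality, outside an event of probability $C/\Lambda^2$, every nonnegative quantity that we bound in expectation at these scales is at most $\Lambda^3$ times that bound.

Fix a feasible pair, relabeled as in Lemma 4.4. Say that $\widehat D$ is *$(\delta,s)$-accurate* if, after positive row and column scalings, there are sets $\mathcal J\subset\mathcal J_0$ and $\mathcal G\subset[m]\times\mathcal J$ such that:

* $|\mathcal J|\ge(1-s)p$;
* every column in $\mathcal J$ has at least $(1-s)m$ entries in $\mathcal G$;
* $|D_{il}|\ge\sigma/10$ and $|\widehat D_{il}-D_{il}|\le\delta$ on $\mathcal G$.

Lemma 4.4 and typicality give $(\delta_0,\sigma/2)$-accuracy. We show that, at each scale and for $s\le\sigma$,

$$(\delta,s)\text{-accuracy implies }(\delta/2,\ s+\sigma/\Lambda^2)\text{-accuracy.}\tag{8}$$

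Iterating (8) proves part (a). Write $\widehat D=D+\delta\Delta$, so that $|\Delta_{il}|\le1$ on $\mathcal G$.

**Step 1: few patterns are lost.** For a set $R$ of $r$ rows, let $K_R$ consist of the unit vectors $a$ such that:

* the support of $a$ lies in $\mathcal J_0$, and its $k$ nonzero entries exceed $\delta_0$ in modulus;
* no $a'$ with the same support and signs as $a$ satisfies $\langle d_i,a\rangle\langle\hat d_i,a'\rangle>0$ for all $i\in R$.

This set is unchanged by positive scalings of $\widehat D$. By Lemma 4.4(i), it contains no sample.

Apply (OM) to $\widehat D_{R,S}$ stacked with the identity. Given $D$, $R$ and $\mathcal J_0$, the set $K_R$ is determined by the signs of the minors of $\widehat D_R$ of order at most $k$. By (W), there are at most $\exp(Crp\Lambda)$ possible sets in all. A union bound gives, with probability at least $1-1/(mp)$,

$$\lambda(K_R)\le Crp\Lambda/n\tag{9}$$

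for all $r$, all $R$ and all feasible pairs.

**Step 2: few small minors change sign.** Call $M$ *reversed* if it lies in $\mathcal G$, is regular, satisfies $\gamma\delta\le|\det M|\le2\gamma\delta$, and $\det\widehat M$ has the opposite sign.

Let $c_u$ be the first-column cofactors of a reversed $M$. They have the same signs as those of $\widehat M$, and Cramer's rule gives

$$a_1\det M=\sum_uc_u(Ma)_u .$$

On the cone $\Gamma=\{a:c_u(Ma)_u>0\text{ for all }u\}$, the coordinate $a_1$ has the sign of $\det M$. The same pattern under $\widehat M$ forces the opposite sign.

Unit vectors in $\Gamma$ satisfy $|(Ma)_u|\le2\delta$. They are therefore within $P\delta$ of $\pm N/|N|$, whose coordinates have modulus at least $1/P$. It follows that they belong to $K_R$ whenever $R$ contains the rows of $M$.

Moreover, $\Gamma$ has spherical measure at least $\delta^{k-1}/P$. Indeed, its intersection with the unit ball contains the image under $M^{-1}$ of an orthant of the ball of radius $|\det M|/\|\operatorname{cof}M\|$.

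Take $r=\min(m,\lceil1/\delta\rceil)$. Let $H_R(a)$ count the $k$-subsets of $R$ all of whose rows satisfy $|\langle d_i,a\rangle|\le2\delta$. Binomial moments give $\mathbb EH_R(a)^2\le C(r\delta)^k$. Averaging over $R$, and using (9) and the Cauchy–Schwarz inequality, we obtain

$$\frac{r^k\delta^{k-1}}{P}\operatorname{Avg}_M\mathbf 1_{\{M\text{ reversed}\}}\le\operatorname{Avg}_R\int_{K_R}H_R\,d\lambda\le\Lambda^C\sqrt{\frac{rp}{n}(r\delta)^k}.$$

For either value of $r$, the definition of $\rho$ gives $rp/(n(r\delta)^k)\le C\rho/\delta$. Hence

$$\operatorname{Avg}_M\mathbf 1_{\{M\text{ reversed}\}}w_{\pm\gamma\delta}(\det M)\le P\sqrt{\rho/\delta}\le\gamma.\tag{10}$$

**Step 3: transfer to the scale $h$.** Round the entries of $D$ and $\Delta$ on $\mathcal G$ to precision $\gamma\Lambda^{-2k}$. Let $F^\pm(M)$ be the indicator that $M$ lies in $\mathcal G$ and that $\pm M[\Delta]\ge4\gamma$ for the rounded values. Rounding changes $M[\Delta]$ by at most $\gamma$. Each $F^\pm$ is a sum of at most $P$ products of the kind in Lemma 4.2.

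On $\mathcal G$,

$$\det\widehat M=\det M+\delta M[\Delta]+O(\Lambda^C\delta^2).$$

So every regular $M$ with $F^\pm(M)\,w_{\mp\gamma\delta}(\det M)\ne0$ is reversed. Combining (10), (2) and Lemma 4.2 yields

$$\operatorname{Avg}_MF^\pm\chi\,w_h(\det M)\le\Lambda^C\gamma^{1/3}.$$

Regular minors have $\chi=1$. Minors in $\mathcal G$ with $F^+=F^-=0$ have $|M[\Delta]|\le5\gamma$. A second use of (2) therefore gives

$$\operatorname{Avg}_M\mathbf 1_{\{M\subset\mathcal G\}}M[\Delta]^2w_h(\det M)\le\zeta.\tag{11}$$

Here and below, $\zeta$ denotes a quantity at most $\Lambda^C\gamma^{1/3}$.

**Step 4: rigidity on each support.** For $S\subset\mathcal J$, couple a uniform row $d_{i,S}$ to a Gaussian $X$, as typicality permits. Let $Y=\Delta_{i,S}$. Let $G$ be the indicator that $\{i\}\times S\subset\mathcal G$ and $|X-d_{i,S}|\le m^{-c}$.

Then $\Pr(G=0)\le k\sigma+m^{-c}$, so Lemma 4.3 applies. The coupling and the possibility of repeated rows cost at most $\Lambda^Ch^{-2}m^{-c}$. From (11) we obtain matrices $L_S$ with

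$$\operatorname{Avg}_{S\subset\mathcal J}\operatorname{Avg}_i\mathbf 1_{\{\{i\}\times S\subset\mathcal G\}}\,\big|d_{i,S}\wedge(\Delta_{i,S}-L_Sd_{i,S})\big|^2\le\zeta.\tag{12}$$

**Step 5: only scalings remain.** Choose random supports $S,S'\subset\mathcal J$ meeting exactly in $\{l,l'\}$. By (12), the quantity $D_{il'}\Delta_{il}-D_{il}\Delta_{il'}$ is approximated in mean square by the quadratic form

$$Q_S(x)=x_{l'}(L_Sx_S)_l-x_l(L_Sx_S)_{l'}$$

at $x=d_i$, and also by $Q_{S'}$. Both approximations apply outside a fraction $2k\sigma$ of the rows. Since $\sigma\Lambda^4$ is small, typicality implies that the mean square of any quadratic form over the remaining rows controls its squared coefficients.

Thus $Q_S-Q_{S'}$ has mean squared coefficients at most $\zeta$. For $v\in S\setminus S'$, its coefficient of $x_{l'}x_v$ is $(L_S)_{lv}$. Because $k\ge3$, every off-diagonal entry of $L_S$ arises in this way. We may therefore take the $L_S$ in (12) to be diagonal.

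Put $q_{il}=\Delta_{il}/D_{il}$ on $\mathcal G$, so that $|q_{il}|\le10/\sigma$. The approximation by $Q_S$ now gives, for each pair $l,l'\in\mathcal J$, a number $b_{ll'}$ with $|b_{ll'}|\le20/\sigma$ such that

$$e_{ll'}:=\operatorname{Avg}_i\mathbf 1_{\{(i,l),(i,l')\in\mathcal G\}}(q_{il}-q_{il'}-b_{ll'})^2$$

has average at most $\Lambda^C\gamma^{c}$. To check this, take $b_{ll'}$ to be the mean of $(L_S)_{ll}-(L_S)_{l'l'}$ over supports containing the pair, truncated to the stated range. Comparing the coefficients of $x_lx_{l'}$ shows that the deviations from this mean have mean square at most $\zeta$. Averaging over $S$ then gives the bound $\zeta$, with row $i$ weighted by $g_i^{k-2}+O(1/p)$, where $g_i$ is the fraction of its entries in $\mathcal J$ that lie in $\mathcal G$. Rows with $g_i\le\gamma^{1/(6k)}$ contribute at most $\Lambda^C\gamma^{c}$ to the unweighted average. For the other rows, divide by the weight.

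Any three columns of $\mathcal J$ share at least $m/2$ rows in $\mathcal G$. Hence

$$(b_{ll'}-b_{ll_0}+b_{l'l_0})^2\le6(e_{ll'}+e_{ll_0}+e_{l'l_0}).$$

Choose $l_0$ by averaging and set $\beta_l=b_{ll_0}$. Define

$$\epsilon_i=\operatorname{Avg}_{l,l'\in\mathcal J}\mathbf 1_{\{(i,l),(i,l')\in\mathcal G\}}(q_{il}-\beta_l-q_{il'}+\beta_{l'})^2 .$$

Then $\operatorname{Avg}_i\epsilon_i\le\Lambda^C\gamma^c$.

Let $\alpha_i$ be the mean of $q_{il}-\beta_l$ over the entries of row $i$ in $\mathcal G$, or zero if there are none. By Chebyshev's inequality, the entries of that row in $\mathcal G$ with $|q_{il}-\alpha_i-\beta_l|>1/(4\Lambda)$ form a fraction at most

$$\min(g_i,\,16\Lambda^2\epsilon_i/g_i)\le4\Lambda\sqrt{\epsilon_i}.$$

Delete these entries from $\mathcal G$. Their total density is at most $\Lambda^C\gamma^c\le(\sigma/\Lambda^2)^2$, by the choice of $\gamma$.

Multiply row $i$ of $\widehat D$ by $1-\delta\alpha_i$ and column $l$ by $1-\delta\beta_l$. On the remaining entries, the error is at most $\delta/4+\Lambda^C\delta^2\le\delta/2$.

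Finally, remove each column that lost more than a fraction $\sigma/\Lambda^2$ of its entries. There are at most $p\sigma/\Lambda^2$ such columns. This proves (8), and with it part (a). □

### 4.3. Proof of the Lower Bound

For $(mp)^{-k}\le\delta\le\Lambda^{-2}$, let $D^0$ be $D$ rounded to the grid $\delta(\mathbb Z+\tfrac12)$. Given $D^0$, the entries of $D$ are independent. On the event $\max|D^0_{il}|\le\Lambda$, their conditional densities are at most $2/\delta$. This event fails with probability at most $1/(mp)$.

Fix a small constant $c_0$. We first show that an estimator given only $D^0$, and at most $mp/4$ entries of $D$ at positions determined by $D^0$, satisfies

$$\Pr\big(\mathrm{err}_{1/2}<c_0\delta,\ \max|D^0_{il}|\le\Lambda\big)\le e^{-mp}.\tag{13}$$

Compare the entries of a rescaled and permuted estimate with the multiples of $c_0\delta$ in $[-2\Lambda,2\Lambda]$. By (W), there are at most $e^{C(m+p)\Lambda}$ outcomes. For each outcome, success confines at least $mp/4$ unrevealed entries to prescribed intervals of length $3c_0\delta$. The probability is at most $e^{C(m+p)\Lambda}2^{mp}(6c_0)^{mp/4}$, which proves (13).

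Now suppose that the data, possibly augmented, have expected Kullback–Leibler divergence at most $Cmp/\Lambda^2$ from a law depending only on $D^0$. Then (13) and Fano's inequality give

$$\Pr(\mathrm{err}_{1/2}<c_0\delta)\le C/\Lambda^2.\tag{14}$$

It suffices to treat whichever term of $\rho$ is largest.

**The first term.** Here $n\le mp$. Take $\mu_D=\lambda$ and $\delta=p/(n\Lambda^2)$, and reveal $A$.

Call row $i$ *ambiguous* for $a$ if $|\langle d^0_i,a\rangle|\le\sqrt k\delta$. The signs of all other rows are determined by $D^0$ and $a$. Let the reference law toss fair coins on the ambiguous rows. The expected divergence is at most $Cmn\delta=Cmp/\Lambda^2$, so (14) holds.

**The second term.** Here $n\ge mp$. Take $\delta=\Lambda^{-3}m^{-1}(mp/n)^{1/k}$.

Call a cell of $D$ *stable* if it contains $u$ with $|u|\le1$ and $z_i\langle d_i,u\rangle\ge(B+\sqrt k)\delta$ for all $i$. Lemma 4.5 applies to stable cells in both directions between $D$ and $D^0$.

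Give each stable cell weight $\operatorname{vol}_{D^0}$ and each other cell weight $\operatorname{vol}_D$. The total weight $W$ lies in $[0.9,1/0.9]$. Let $\mu_D$ spread the normalized weight of each cell uniformly over that cell. Then $\mu_D\in\mathcal M$.

Call $z$ *compatible* with $a$ if $z_i\langle d_i,a\rangle\ge-\sqrt k\delta$ for all $i$. Call $a$, with support $S$, *critical* if $(S,z)$ fails to be a stable cell for some compatible $z$. We claim that, for each fixed $a$,

$$\Pr(a\text{ is critical})\le\eta:=C\Lambda^k(m\delta)^k.\tag{15}$$

Write $d_{i,S}=s_ia+t_i$ with $t_i\perp a$. For compatible $z$, consider the linear program

$$\sup_{u\in\mathbb R^S,\ u\perp a}\ \min_i\ z_i(s_i+\langle t_i,u\rangle).$$

Outside an event of probability $2\exp(-m^{1/4})$, the dictionary satisfies (1) and at most $m/10$ rows have $|s_i|\le\sqrt k\delta$. Then any $a+u$ with pattern $z$ is within angle $\pi/3$ of $a$, and has norm at most two. So the cell is stable if the value of the program exceeds $2(B+\sqrt k)\delta$.

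Otherwise, duality gives a probability vector $y$ supported on $k$ rows, with $\sum y_iz_it_i=0$ and $\sum y_i|s_i|\le C\delta$. For a fixed set of $k$ rows, $y$ is determined by the $t_i$, as the normalized absolute value of their linear dependence. It is independent of the $s_i$, and has bounded density on the simplex. The probability of the last inequality is therefore at most

$$\mathbb E\prod_i\min(1,C\delta/y_i)\le C\delta^k\Lambda^k .$$

Summing over sets of rows proves (15).

Both $\operatorname{sign}(Da)$ and $\operatorname{sign}(D^0a)$ are compatible with $a$. Thus unstable cells consist of critical points, and $1-W\le\lambda\{a\text{ critical}\}$.

Reveal the cell of each sample in a stable cell, and reveal $(a,z)$ for every other sample. Define a reference law for one sample as follows.

* With probability $1-\eta$, draw a cell according to $\operatorname{vol}_{D^0}$.
* With probability $\eta$, draw $a\sim\lambda$ and toss fair coins on its ambiguous rows.

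If $J(a)$ is the number of ambiguous rows, the divergence is at most

$$-\log W-\log(1-\eta)+2\int_{\{a\text{ critical}\}}\big(\log(1/\eta)+J(a)\big)\,d\lambda .$$

The variable $J(a)$ is dominated by a binomial variable of bounded mean, and $\log(1/\eta)\le C\Lambda$. By (15), the expected divergence is at most $C\Lambda\eta$. Since $n\Lambda\eta\le Cmp/\Lambda^2$, (14) holds.

**The third term.** Take $\delta=(mp)^{1-k}/\Lambda^2$ and $B'=(k+1)B+k$. Let $E$ be the set of entries lying in a $k\times k$ submatrix of $D^0$ whose least singular value is at most $B'\delta$.

A Gaussian $k\times k$ matrix has least singular value at most $t$ with probability at most $Ct$. Therefore $\mathbb E|E|\le C(mp)^k\delta$, and $|E|\le mp/4$ except with probability $C/\Lambda^2$.

Let $\widetilde D$ equal $D$ on $E$ and $D^0$ elsewhere. Consider a nonempty cell of either matrix, with support $S$, and a row $i$ on which the two matrices differ within $S$. In both matrices, every $k\times k$ submatrix on $S$ containing row $i$ has least singular value at least $(k+1)B\delta$.

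The cell is then pointed, and has a unit extreme ray not annihilated by row $i$. This ray is annihilated by $k-1$ other rows, so its signed inner product with row $i$ is at least $(k+1)B\delta$.

A nonnegative linear function on a convex body in $\mathbb R^k$ is, at the centroid, at least $1/(k+1)$ times its maximum. The centroid of the cell's intersection with the unit ball therefore satisfies the hypothesis of Lemma 4.5, for all such rows at once.

It follows that $D$ and $\widetilde D$ have the same nonempty cells, with volume ratios in $[0.9,1/0.9]$. Give $\mu_D$ density $\operatorname{vol}_{\widetilde D}/\operatorname{vol}_D$ on each cell. Then $\mu_D\in\mathcal M$, and the law of the data depends on $D$ only through $\widetilde D$. Hence (13) applies for every $n$. This completes the proof of part (b). □

## 5. CONCLUSIONS

For Gaussian dictionaries and fixed $k\ge3$, Theorem 3.1 determines the accuracy of dictionary learning from noiseless signs up to logarithmic factors. Below the resolution $1/m$, changes in the unknown coefficient distribution can conceal every perturbation of a large cell. The remaining information lies in the smallest cells. Their rarity produces the rate $n^{-1/k}$, and their finite number produces the floor $(mp)^{1-k}$.

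Several questions remain. Our estimator is combinatorial, like that of [1], and we do not show that the rate is attainable in polynomial time. The upper bound leaves a fraction $1/\log(mp)$ of the entries uncontrolled, so it does not give a mean-square bound. We have not optimized the logarithmic factors or tracked the dependence on $k$. Finally, the superpolynomially small ambiguity under analytic noise in [10] suggests that added noise should help once $n$ is large, and it would be useful to know the best noise level as a function of $n$.
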